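\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\rmin}{r_{\min}}

\title{Stabilizing Min-Max Optimization with Application to Minimal Bounding Sphere and Lipschitz Extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how stable an approximate solution of a strongly convex min-max problem can be, and show that the minimizer of the LogSumExp approximation is optimal in this respect. For $n$ points in $\RR^d$, the best Lipschitz constant of a rule that selects the center of a $(1+\eps)$-approximate minimal bounding sphere is $\Theta(\sqrt{\min\{d,\log n\}/\eps})$ whenever $1+\eps$ is bounded away from $2$ from below. At ratio $2$ it drops to $1$. We then treat the weighted bounding sphere, in Hilbert space and in $L_1$. As a consequence, every Lipschitz map from $n$ points of a metric space into either target extends to the whole space with a loss of $O(\sqrt{\log n/\log\log n})$, and this order is optimal. For Hilbert space this closes the gap in the extension theorem of Johnson and Lindenstrauss, whose upper bound is $O(\sqrt{\log n})$. The $L_1$ case, together with a matching example, shows that the optimal quality of vertex cut sparsifiers on $n$ terminals is $\Theta(\sqrt{\log n/\log\log n})$.
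\end{abstract}

\section{Introduction}
Min-max problems arise in facility location, clustering and computational geometry, often with data that move or are known only approximately. Their exact solutions are fragile. Even when every component is smooth and strongly convex, a perturbation of size $\eta$ can move the minimizer by about $\sqrt\eta$. One therefore asks how much stability can be gained by accepting a small optimality gap.

A standard way to spend such a gap is to replace the maximum by LogSumExp \cite{Nesterov}. Gokcesu, Gokcesu and Kozat \cite{GGK} do this for strongly convex components and for the minimal bounding sphere; see \cite{ALY,CJJS} for faster algorithms. Their analysis splits the Hessian into an average of the component Hessians and a covariance of the gradients. The covariance is what slows their iteration down. Our starting point is that the same term holds the minimizer in place, and that no other selection rule does better by more than a constant factor.

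For the minimal bounding sphere, this is the question of how fast a facility must move to stay nearly central among clients of unit speed. In the plane, Bereg, Bhattacharya, Kirkpatrick and Segal \cite{BBKS} showed that the exact center has unbounded speed and that ratio $1+\eps$ requires speed of order $1/\sqrt\eps$. Durocher and Kirkpatrick \cite{DK} obtained ratio about $1.1153$ at speed $4/\pi$ with the Steiner center. For rules that depend only on the current positions, Theorem~\ref{thm:sphere} gives the optimal speed jointly in $n$, $d$ and $\eps$.

The weighted bounding sphere is the min-max problem behind Kirszbraun's extension theorem \cite{Kirszbraun}, and a stable solution of it is a formula for Lipschitz extension. Johnson and Lindenstrauss \cite{JL} introduced their dimension reduction lemma to extend Hilbert-valued maps from $n$ points of any metric space with loss $O(\sqrt{\log n})$. They also proved the lower bound $\Omega(\sqrt{\log n/\log\log n})$. For general Banach targets, Lee and Naor \cite{LN} proved $O(\log n/\log\log n)$, and Naor and Rabani \cite{NR} proved $\Omega(\sqrt{\log n})$. Theorem~\ref{thm:ext} shows that the lower bound of \cite{JL} is the true order, both for Hilbert space and for $L_1$.

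The $L_1$ case governs the vertex cut sparsifiers of Moitra \cite{Moitra}, who obtained quality $O(\log n/\log\log n)$ for $n$ terminals. Lower bounds of $\Omega(\log^{1/4}n)$ and $\Omega(\sqrt{\log n}/\log\log n)$ appear in \cite{CLLM} and \cite{MM}. Makarychev and Makarychev \cite{MM} found the link with Lipschitz extension. They also showed that a positive answer to a question of Ball \cite{Ball} gives quality $\tilde O(\sqrt{\log n})$. Theorem~\ref{thm:cut} determines the order, which is $o(\sqrt{\log n})$ and thus below that bound as well. These comparisons are with the best published bounds known to us.

Several ingredients are borrowed. The Steiner point is a classical Lipschitz selection \cite{PY}. Lower bounds by averaging a derivative go back to \cite{Lindenstrauss,JL}. Gaining a factor $\log\log n$ from scales of slow growth is the idea of \cite{FHRT,LN}. The cubic in Lemma~\ref{lem:scale} is the majority-of-three polynomial, used in the role of the Mazur map from $L_2$ to $L_1$, and we claim no priority for this device. What we add is a center whose speed is the square root of a \emph{local} growth exponent.

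We first formulate the problem and solve it for general components. We then turn to the two bounding sphere problems.

\subsection{Problem Description for Stable Min-Max Optimization}
The objective is
\begin{equation}\label{eq:f}
f(x,\theta)=\max_{1\le i\le n}f_i(x,\theta),\qquad x\in\RR^d,
\end{equation}
where the parameter $\theta$ ranges over an open subset of a finite-dimensional space. Each $f_i$ is jointly $C^2$ and satisfies $\nabla^2f_i\succeq\alpha I$, where $\alpha>0$ may depend on $\theta$. Gradients and Hessians are taken in $x$, and a dot denotes the derivative along a given direction of $\theta$. We seek a rule $\theta\mapsto x(\theta)$ with optimality gap at most $\delta$ and with the smallest possible Lipschitz constant.

Unmarked norms are Euclidean, logarithms are natural, and $t_+=\max\{t,0\}$. We write $\ell_\infty^n$ for $\RR^n$ with the maximum norm, and $\gamma$ for a standard Gaussian vector. All spaces are real.

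\section{Weighted Smooth Approximation of the Max Operator}
Given $s>0$ and $C^1$ weights $w_i(\theta)\ge0$ that never vanish together, put
\begin{equation}\label{eq:g}
g_s=\frac1s\log\sum_{i=1}^n w_ie^{sf_i},
\qquad
p_i=\frac{w_ie^{sf_i}}{\sum_jw_je^{sf_j}}.
\end{equation}
The expectation $\EE_p$ runs over the indices with $w_i>0$. The first lemma is standard, and its unweighted form is in \cite{GGK}.

\begin{lemma}\label{lem:basic}
The function $g_s$ has a unique minimizer $x_s$, characterized by $\EE_p[\nabla f_i]=0$. If all weights equal $1$, then $f(x_s)\le\min f+(\log n)/s$.
\end{lemma}
\begin{proof}
Differentiation gives $\nabla g_s=\EE_p[\nabla f_i]$ and
\[
\nabla^2g_s=s\operatorname{Cov}_p[\nabla f_i]+\EE_p[\nabla^2f_i]\succeq\alpha I .
\]
This proves the first claim. With unit weights, $f\le g_s\le f+(\log n)/s$, which proves the second.
\end{proof}

\subsection{The speed of the smoothed minimizer}
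At a fixed $x$, the probabilities $p_i$ react to the data at a rate proportional to $s$. The minimizer reacts only at a rate proportional to $\sqrt s$.

\begin{lemma}\label{lem:speed}
The map $\theta\mapsto x_s$ is $C^1$. Set $\xi_i=\dot f_i+\dot w_i/(sw_i)$ for $w_i>0$. Then, with all terms evaluated at $x_s$,
\[
\|\dot x_s\|\le\frac12\sqrt{\frac s\alpha\,\EE_p[\xi_i^2]}+\frac1\alpha\big\|\EE_p[\nabla\dot f_i]\big\| .
\]
\end{lemma}
\begin{proof}
The minimizer solves $\sum_iw_ie^{sf_i}\nabla f_i=0$. The left side is $C^1$ in $(x,\theta)$. Its Jacobian in $x$ is a positive multiple of $\EE_p[s\nabla f_i\nabla f_i^T+\nabla^2f_i]\succeq\alpha I$, so the implicit function theorem applies.

If $w_i=0$, then $\dot w_i=0$ because $w_i$ is nonnegative. Differentiating the equation therefore gives
\[
\EE_p\big[s(\xi_i+u_i)\nabla f_i+\nabla^2f_i\,\dot x_s+\nabla\dot f_i\big]=0,
\qquad u_i=\langle\nabla f_i,\dot x_s\rangle .
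\]
Take the inner product with $\dot x_s$ and use $-\xi_iu_i-u_i^2\le\xi_i^2/4$. The term $u_i^2$ here is the contribution of the covariance. We obtain
\[
\alpha\|\dot x_s\|^2\le\frac s4\EE_p[\xi_i^2]+\big\|\EE_p[\nabla\dot f_i]\big\|\,\|\dot x_s\| .
\]
Finally, $y^2\le a^2+by$ with $a,b\ge0$ implies $y\le a+b$.
\end{proof}

\section{Optimal Stability of the Approximation}
We now compare $x_s$ with arbitrary rules. We use the standard volume bound: the unit sphere of $\RR^m$ has an $\eta$-net with at most $(1+2/\eta)^m$ points, and two points suffice when $m=1$. Every unit vector has inner product at least $1/2$ with some point of a $1$-net. Hence the convex hull of a $1$-net contains the ball of radius $1/2$ about the origin.

\subsection{A Lower Bound on Lipschitz Constants}
\begin{lemma}\label{lem:trace}
Let $h=(h_1,\dots,h_N)$ be $C^1$ near the ball $\{z\in\RR^m:\|z\|\le\rho\}$, with $\|\nabla h_i\|\le\Gamma$ on that ball. Let $0<\tau<1$, and let $\Phi:\ell_\infty^N\to\RR^m$ be $L$-Lipschitz with
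\[
\|\Phi(h(z))-z\|\le(1-\tau)\rho\qquad\text{whenever }\|z\|=\rho .
\]
Then $L\ge(\tau/\Gamma)\sqrt{2m/\pi}$.
\end{lemma}
\begin{proof}
Mollification preserves $L$ and changes $\Phi$ uniformly by as little as we wish, so we may assume that $\Phi$ is smooth. On the boundary sphere, $\langle\Phi(h(z)),z/\rho\rangle\ge\tau\rho$. The ratio of the area of this sphere to the volume of the ball is $m/\rho$. By the divergence theorem, $\operatorname{div}(\Phi\circ h)\ge\tau m$ at some point $z$ of the ball.

Let $v_i$ be the $i$th partial derivative of $\Phi$ at $h(z)$. Then
\[
\tau m\le\sum_i\langle v_i,\nabla h_i(z)\rangle\le\Gamma\sum_i\|v_i\| .
\]
The Lipschitz condition gives $\|\sum_i\pm v_i\|\le L$ for all choices of signs. Thus $\sum_i|\langle v_i,\gamma\rangle|\le L\|\gamma\|$. Taking expectations yields $\sqrt{2/\pi}\sum_i\|v_i\|\le L\sqrt m$, and the claim follows.
\end{proof}

\subsection{Stability Result}
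\begin{theorem}\label{thm:general}
Let $n\ge3$. With unit weights and $s=(\log n)/\delta$, the point $x_s$ has optimality gap at most $\delta$, and
\[
\|\dot x_s\|\le\frac12\sqrt{\frac{\log n}{\alpha\delta}}\,\max_i|\dot f_i|+\frac1\alpha\max_i\|\nabla\dot f_i\| .
\]
Conversely, let $m=\min\{d,\lfloor\log_3n\rfloor\}$. There are points $a_1,\dots,a_n\in\RR^d$ such that, for the components $f_i=\frac\alpha2\|x-a_i\|^2+\theta_i$ with $\theta\in\ell_\infty^n$, every rule with gap at most $\delta$ has Lipschitz constant at least $\frac1{22}\sqrt{m/(\alpha\delta)}$.
\end{theorem}
\begin{proof}
The first part follows from Lemmas~\ref{lem:basic} and~\ref{lem:speed}.

For the converse, let $\rho=\sqrt{8\delta/\alpha}$ and $a_i=2\rho u_i$. Here $u_1,\dots,u_n$ is a $1$-net of the unit sphere of $\RR^m\subseteq\RR^d$, with repetitions allowed. Every $z\in\RR^m$ with $\|z\|\le\rho$ is a convex combination $\sum_i\lambda_ia_i$. Choose
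\[
\theta_i=h_i(z)=-\tfrac\alpha2\|z-a_i\|^2 .
\]
Then $f(z)=0$ and $f(x)\ge\sum_i\lambda_if_i(x)=\frac\alpha2\|x-z\|^2$. A point with gap at most $\delta$ is therefore within $\rho/2$ of $z$.

Apply Lemma~\ref{lem:trace} to the first $m$ coordinates of the rule, with $\tau=1/2$ and $\Gamma=3\alpha\rho$. It gives $L\ge\frac1{12}\sqrt{m/(\pi\alpha\delta)}$, and $12\sqrt\pi<22$.
\end{proof}

\section{$(1+\eps)$-Approximation for the Moving Minimal Bounding Sphere}
For a configuration $B=(b_1,\dots,b_n)$ in $\RR^d$, let $R(B)=\min_x\max_i\|x-b_i\|$. We measure changes by $\|B-B'\|_\infty=\max_i\|b_i-b_i'\|$. The function $R$ is $1$-Lipschitz for this distance.

\begin{definition}
A $(1+\eps)$-center is a map $c:(\RR^d)^n\to\RR^d$ with $\max_i\|c(B)-b_i\|\le(1+\eps)R(B)$ for every $B$. The infimum of the Lipschitz constants of such maps is $L^*(n,d,\eps)$.
\end{definition}

\subsection{Speed Bounds for the Center}
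\begin{lemma}\label{lem:logn}
For $n\ge2$ and $0<\eps\le1$, we have $L^*(n,d,\eps)\le1+3\sqrt{(\log n)/\eps}$.
\end{lemma}
\begin{proof}
Use the parameter $\theta=(B,\rho)$ with $\rho>0$, the components $f_i=\|x-b_i\|^2/\rho^2$, unit weights, and $s=(\log n)/(2\eps)$. Define $c(B)=x_s(B,R(B))$ if $R(B)>0$, and $c(B)=b_1$ otherwise. By Lemma~\ref{lem:basic}, $c(B)$ lies in the convex hull of $B$ and $\|c(B)-b_i\|^2\le(1+2\eps)R^2$. So $c$ is a $(1+\eps)$-center.

Consider a direction with $\|\dot b_i\|\le1$ and $|\dot\rho|\le1$, at $\rho=R>0$. Since $\|x_s-b_i\|\le2R$, we have $|\dot f_i|\le4/R+8/R=12/R$. Moreover,
\[
\nabla\dot f_i=-\frac{2\dot b_i}{R^2}-\frac{2\dot\rho}{R}\nabla f_i ,
\]
and the last term has mean zero under $p$. With $\alpha=2/R^2$, Lemma~\ref{lem:speed} gives
\[
\|\dot x_s\|\le6\sqrt{s/2}+1=3\sqrt{(\log n)/\eps}+1 .
\]

If $R>0$ on the whole segment from $B$ to $B'$, we integrate this bound, using that $R$ is $1$-Lipschitz. Otherwise the segment contains a configuration $B^0=(b,\dots,b)$. The convex hull property then gives
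\[
\|c(B)-b\|+\|b-c(B')\|\le\|B-B^0\|_\infty+\|B^0-B'\|_\infty=\|B-B'\|_\infty .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dim}
For $0<\eps\le1$, the convex set $K(B)=\{x:\max_i\|x-b_i\|\le(1+\eps)R(B)\}$ is a $(6/\sqrt\eps)$-Lipschitz function of $B$ in the Hausdorff distance. Consequently, $L^*(n,d,\eps)\le6\sqrt{d/\eps}$.
\end{lemma}
\begin{proof}
Let $\eta=\|B-B'\|_\infty$, $R'=R(B')$ and $x\in K(B)$. Then
\[
D:=\max_i\|x-b_i'\|\le(1+\eps)R'+3\eta .
\]
Suppose $x\notin K(B')$, so that $D>(1+\eps)R'$. Let $x^*$ be the exact center of $B'$. Strong convexity of $\max_i\|\cdot-b_i'\|^2$ gives $\|x-x^*\|^2\le D^2-R'^2$.

Move $x$ toward $x^*$ by the fraction $(D-(1+\eps)R')/(D-R')$ of the way. By convexity we arrive in $K(B')$. The distance traveled is at most
\[
3\eta\sqrt{\frac{D+R'}{D-R'}}\le3\eta\sqrt{\frac{2+\eps}{\eps}}\le\frac{6\eta}{\sqrt\eps}.
\]
Exchanging $B$ and $B'$ proves the first claim.

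Let $H_K$ be the support function of a compact convex set $K$. Its gradient lies in $K$ almost everywhere, so the Steiner point $\EE[\nabla H_K(\gamma)]$ belongs to $K$. By Gaussian integration by parts, this point equals $\EE[\gamma H_K(\gamma)]$. If $K$ moves by $\zeta$ in the Hausdorff distance, then $H_K(\gamma)$ changes by at most $\zeta\|\gamma\|$. The component of the Steiner point along a unit vector $u$ thus changes by at most $\zeta\,\EE[|\langle u,\gamma\rangle|\,\|\gamma\|]\le\zeta\sqrt d$. We take $c(B)$ to be the Steiner point of $K(B)$.
\end{proof}

\subsection{Optimality Result}
\begin{theorem}\label{thm:sphere}
Fix $0<\eps_0<1$. For all $n\ge4$, $d\ge2$ and $0<\eps\le\eps_0$,
\[
L^*(n,d,\eps)=\Theta\left(\sqrt{\frac{\min\{d,\log n\}}{\eps}}\right),
\]
with constants that depend only on $\eps_0$. For $\eps\ge1$, we have $L^*(n,d,\eps)=1$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:logn} and~\ref{lem:dim}. For $\eps\ge1$ the rule $c(B)=b_1$ works, and configurations of coincident points force $L^*\ge1$.

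For the lower bound, let $c$ be an $L$-Lipschitz $(1+\eps)$-center. We make the points trace a translating sphere while each point stays on its own fixed line. Points are repeated as needed to reach a total of $n$.

\emph{Case 1: $\eps\le1/288$.} Put $m=\min\{d-1,\max\{1,\lfloor\log_3(n/2)\rfloor\}\}$ and $\rho=4\sqrt\eps$. Take a $1$-net $u_1,\dots,u_N$ of the unit sphere of $\RR^m$ with $2N\le n$. For $h\in\ell_\infty^N$, form the configuration of the points $(2\rho u_i,\pm h_i)\in\RR^{m+1}\subseteq\RR^d$. Let $\Phi(h)$ consist of the first $m$ coordinates of its center under $c$. Then $\Phi$ is $L$-Lipschitz.

For $\|z\|\le\rho$, set $h_i(z)=\sqrt{1-\|z-2\rho u_i\|^2}$. Since $(3\rho)^2\le1/2$, we have $\|\nabla h_i\|\le3\sqrt2\rho$. All points of the configuration lie at distance $1$ from $(z,0)$, so $R\le1$. Also, $(z,0)$ is a convex combination of them. Averaging the squared distances to $c$ with these coefficients gives
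\[
1+\|c-(z,0)\|^2\le(1+\eps)^2\le1+\rho^2/4 .
\]
Lemma~\ref{lem:trace} with $\tau=1/2$ yields $L\ge\frac1{24}\sqrt{m/(\pi\eps)}$.

\emph{Case 2: $1/288<\eps\le\eps_0$.} Put $\tau=(1-\eps_0)/4$, $\rho=1-\tau$ and
\[
m=\min\big\{d,\max\{1,\lfloor\log n/\log(1+8/\tau)\rfloor\}\big\}.
\]
For a unit vector $u\in\RR^m$ and $\|z\|\le\rho$, let
\[
h(u,z)=\langle u,z\rangle+\sqrt{1-\|z\|^2+\langle u,z\rangle^2}.
\]
The point $h(u,z)u$ is where the ray through $u$ meets the unit sphere about $z$. We have $0<h\le2$ and $\|\nabla_zh\|\le2/\sqrt\tau$, and $h$ is $2$-Lipschitz in $u$. Thus $u\mapsto h(u,z)u$ is a $4$-Lipschitz map onto that sphere.

Take a $(\tau/4)$-net $u_1,\dots,u_N$ with $N\le n$. Let $\Phi(h)$ consist of the first $m$ coordinates of the center of the points $h_iu_i$. When $h_i=h(u_i,z)$, these points form a $\tau$-net of the unit sphere about $z$. Therefore
\[
1+\|\Phi(h(z))-z\|-\tau\le\max_i\|c-h_iu_i\|\le1+\eps_0 .
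\]
It follows that $\|\Phi(h(z))-z\|\le1-3\tau\le(1-\tau)\rho$. Lemma~\ref{lem:trace} yields $L\ge\tau^{3/2}\sqrt{m/(2\pi)}$, which suffices because $1/\sqrt\eps<17$.

In both cases $m$ is of the order of $\min\{d,\log n\}$.
\end{proof}

Randomization does not help. If a random rule meets the radius and Lipschitz requirements in expectation, then its mean meets them by convexity. Memory does help: by Lemma~\ref{lem:dim}, projecting the previous center onto the new set $K(B)$ gives speed $6/\sqrt\eps$ in every dimension. The factor $\sqrt{\min\{d,\log n\}}$ is thus the price of depending on the current positions alone.

\section{The Weighted Bounding Sphere and Lipschitz Extension}
Let $Z$ be a Hilbert space or an $L_1$ space, and fix $b_1,\dots,b_n\in Z$. The weighted problem is to make $\max_i\|x-b_i\|_Z/r_i$ small. This time the points are fixed and the radii $r\in\ell_\infty^n$ move. They range over the open convex set
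\[
\Rad=\{r\in(0,\infty)^n:\ \|b_i-b_j\|_Z<r_i+r_j\text{ for all }i,j\}.
\]
Its closure $\overline\Rad$ is described by the corresponding weak inequalities. We write $\rmin=\min_ir_i$.

\subsection{The Center at a Single Scale}
Fix $q\ge2$. For a scale $\rho>0$, define
\[
a_i(\rho)=(1-r_i/\rho)_+,\qquad N(\rho)=\#\{i:r_i<\rho\},\qquad U_\rho=\{r\in\Rad:\rmin<\rho\}.
\]
For $r$ in the open set $U_\rho$, put
\[
J(\rho)=\frac{N(\rho)^{1/q}}{\|a(\rho)\|_q}.
\]
This ratio is at most $2(N(\rho)/N(\rho/2))^{1/q}$ when $N(\rho/2)>0$. It measures the growth of the number of relevant points, and it will take the place of $n$ in the speed bound.

\begin{lemma}\label{lem:euclid}
Let $\Delta>0$, and let $v_1,\dots,v_n$ be points of a Euclidean space with $\|v_i-v_j\|\le\Delta$ whenever $\|b_i-b_j\|_Z<2\rho$. There is a $C^1$ map $z$ on $U_\rho$ such that $z(r)$ is a convex combination of the $v_i$ with $r_i<\rho$, and
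\[
\|\dot z\|\le\sqrt q\,\frac\Delta\rho\,J(\rho)\qquad\text{whenever }\|\dot r\|_\infty\le1 .
\]
\end{lemma}
\begin{proof}
In \eqref{eq:g}, take $f_i(x)=\|x-v_i\|^2$, the $C^1$ weights $w_i=a_i^q$, and $s=q/(2\Delta^2)$. Let $z=x_s$. Lemma~\ref{lem:basic} gives $z=\EE_p[v_i]$.

If $r_i,r_j<\rho$, then $\|b_i-b_j\|_Z<2\rho$, and so $\|v_i-v_j\|\le\Delta$. Hence each index with $r_i<\rho$ satisfies $\|z-v_i\|\le\Delta$ and $1\le e^{sf_i(z)}\le e^{q/2}$. By Jensen's inequality,
\[
\big(\EE_p[a_i^{-2}]\big)^{1/2}\le\big(\EE_p[a_i^{-q}]\big)^{1/q}
=\left(\frac{\sum_{r_i<\rho}e^{sf_i(z)}}{\sum_ia_i^qe^{sf_i(z)}}\right)^{1/q}\le\sqrt e\,J(\rho).
\]
In Lemma~\ref{lem:speed} we have $\alpha=2$, $\dot f_i=0$ and $|\xi_i|\le q/(s\rho a_i)$. Thus
\[
\|\dot z\|\le\frac12\sqrt{\frac s2}\,\frac{q}{s\rho}\,\sqrt e\,J(\rho)=\frac{\sqrt e}2\,\sqrt q\,\frac\Delta\rho\,J(\rho),
\]
and $\sqrt e<2$.
\end{proof}

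\begin{lemma}\label{lem:scale}
There is a $C^1$ map $c_\rho:U_\rho\to Z$ such that
\[
\|c_\rho(r)-b_i\|_Z\le6\rho\ \text{ if }r_i<\rho,
\qquad
\|\dot c_\rho\|_Z\le12\sqrt q\,J(\rho)\ \text{ if }\|\dot r\|_\infty\le1 .
\]
\end{lemma}
\begin{proof}
If $Z$ is a Hilbert space, apply Lemma~\ref{lem:euclid} in the span of the $b_i$, with $v_i=b_i$ and $\Delta=2\rho$.

Now let $Z$ be an $L_1$ space. For each nonempty proper subset $S$ of $\{1,\dots,n\}$, define pointwise
\[
\ell_S=\Big(\min_{i\in S}b_i-\max_{i\notin S}b_i\Big)_+\in Z,
\qquad\text{and put }\mu_S=\|\ell_S\|_Z .
\]
At each point, $\ell_S$ is the length of the interval of thresholds $t$ with $\{i:b_i>t\}=S$. Consequently,
\begin{equation}\label{eq:layers}
b_i=\min_jb_j+\sum_S\ind_S(i)\,\ell_S,
\qquad
|b_i-b_j|=\sum_S|\ind_S(i)-\ind_S(j)|\,\ell_S .
\end{equation}
Discard the sets with $\mu_S=0$. On vectors indexed by the remaining sets, use the Euclidean norm $\|y\|^2=\sum_S\mu_Sy_S^2$, and put $v_i=(\ind_S(i))_S$. By \eqref{eq:layers}, $\|v_i-v_j\|^2=\|b_i-b_j\|_Z$. Lemma~\ref{lem:euclid} therefore applies with $\Delta=\sqrt{2\rho}$, and the resulting $z$ has coordinates in $[0,1]$. Define
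\[
c_\rho=\min_jb_j+\sum_S\chi(z_S)\,\ell_S,\qquad\chi(t)=3t^2-2t^3 .
\]

For $t\in[0,1]$ and $v\in\{0,1\}$, the cubic satisfies
\[
|\chi(t)-v|\le3(t-v)^2,\qquad 0\le\chi'(t)=6t(1-t)\le6|t-v| .
\]
Fix $i$ with $r_i<\rho$, so that $\|z-v_i\|\le\Delta$. The first inequality and \eqref{eq:layers} give $\|c_\rho-b_i\|_Z\le3\|z-v_i\|^2\le6\rho$. The second inequality and Cauchy--Schwarz give
\[
\|\dot c_\rho\|_Z\le6\sum_S\mu_S\,|z_S-\ind_S(i)|\,|\dot z_S|\le6\Delta\|\dot z\|\le12\sqrt q\,J(\rho).\qedhere
\]
\end{proof}

\subsection{Algorithm Description}
It remains to choose scales at which $J$ is bounded. We give the scale $\rho$ the score $\|a(\rho)\|_q/\rho$. If $J(\rho)$ is large, then $2\rho$ scores much higher than $\rho$. Algorithm~\ref{alg:center} therefore averages over the dyadic scales whose score is within a factor of two of the best.

\begin{algorithm}[t]
\caption{Stable Weighted Center}\label{alg:center}
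\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{points $b_1,\dots,b_n\in Z$, radii $r\in\Rad$, exponent $q\ge2$.}
\Output{a center $F(r)\in Z$.}
For $k\in\mathbb Z$, let $\rho_k=2^k$ and $\beta_k=\|a(\rho_k)\|_q/\rho_k$.\\
Set $\beta=\max_k\beta_k$ and $\psi_k=(2\beta_k-\beta)_+$.\\
For each $k$ with $\psi_k>0$, compute $c_k=c_{\rho_k}(r)$ from Lemma~\ref{lem:scale}.\\
Return $F(r)=\sum_k\psi_kc_k\big/\sum_k\psi_k$.
\end{algorithm}

\begin{theorem}\label{thm:weighted}
Let $q\ge2$ and $\Lambda=n^{1/q}$. The map $F$ of Algorithm~\ref{alg:center} extends to $\overline\Rad$. For all $r,r'\in\overline\Rad$ and all $i$, it satisfies
\[
\|F(r)-b_i\|_Z\le98\Lambda r_i,
\qquad
\|F(r)-F(r')\|_Z\le C\big(\sqrt q+\Lambda\log(2\Lambda)\big)\|r-r'\|_\infty ,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Fix $r\in\Rad$. We have $\beta_k=0$ when $\rho_k\le\rmin$, and $\beta_k\le\Lambda/\rho_k$ always. The scale with $2\rmin\le\rho_k<4\rmin$ has $\beta_k\ge1/(8\rmin)$. So the maximum $\beta$ is attained and is at least $1/(8\rmin)$.

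Call $k$ \emph{active} if $\beta_k\ge\beta/2$. Every active $k$ satisfies
\begin{equation}\label{eq:range}
\rmin<\rho_k\le16\Lambda\rmin .
\end{equation}
In particular $c_k$ is defined near $r$, and at most $5+\log_2\Lambda$ scales are active. Also $\Psi:=\sum_k\psi_k\ge\beta$.

\emph{Location.} Choose $j$ with $r_j=\rmin$. By Lemma~\ref{lem:scale} and \eqref{eq:range}, every active $c_k$ lies within $96\Lambda\rmin$ of $b_j$, and so does $F$. Hence, for active $k$ and all $i$,
\begin{equation}\label{eq:close}
\|c_k-F\|_Z\le192\Lambda\rmin,
\qquad
\|F-b_i\|_Z\le96\Lambda\rmin+r_j+r_i\le98\Lambda r_i .
\end{equation}

\emph{Growth.} If $r_i<\rho_k$, then $a_i(\rho_{k+1})>1/2$. Therefore
\begin{equation}\label{eq:growth}
N(\rho_k)^{1/q}\le2\|a(\rho_{k+1})\|_q=4\rho_k\beta_{k+1}\le4\rho_k\beta .
\end{equation}
For active $k$ we have $\|a(\rho_k)\|_q\ge\rho_k\beta/2$, and thus $J(\rho_k)\le8$.

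\emph{Speed.} Each $\beta_k$ is Lipschitz. By \eqref{eq:range}, only finitely many scales can be active in a small neighborhood of $r$. A scale that is inactive at $r$ has $\psi_k=0$ near $r$. It follows that $F$ is locally Lipschitz on $\Rad$.

Move along a segment in $\Rad$ with $\|\dot r\|_\infty\le1$. At almost every time, all the quantities above are differentiable. For active $k$, H\"older's inequality, \eqref{eq:growth} and \eqref{eq:range} give
\[
|\dot\beta_k|\le\frac{N(\rho_k)^{1/q}}{\rho_k^2}\le\frac{4\beta}{\rmin}.
\]
The derivative of $\beta$ equals that of a maximizing $\beta_k$, so it obeys the same bound. Thus $|\dot\psi_k|\le12\beta/\rmin$. Summing over the active scales,
\[
\dot F=\sum_k\frac{\psi_k}{\Psi}\,\dot c_k+\sum_k\frac{\dot\psi_k}{\Psi}\,(c_k-F).
\]
By Lemma~\ref{lem:scale} and $J(\rho_k)\le8$, the first sum has norm at most $96\sqrt q$. By \eqref{eq:close} and $\Psi\ge\beta$, the second has norm at most $12\cdot192\,\Lambda(5+\log_2\Lambda)$.

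Integration along segments proves the Lipschitz bound on the convex set $\Rad$. Both bounds pass to $\overline\Rad$ by continuity.
\end{proof}

The cost of changing scales is added to $\sqrt q$ and does not multiply it. This allows us to take $q$ smaller than $\log n$.

\subsection{A Hard Instance}
One graph supplies all the remaining lower bounds. For a finite undirected graph $G$ with vertex set $V$ and capacities $c_{xy}\ge0$, and for $u:V\to\RR$, put
\[
\En_G(u)=\sum_{\{x,y\}}c_{xy}|u(x)-u(y)| .
\]

\begin{lemma}\label{lem:graph}
Let $m\ge2$, $T=\{0,\dots,2m-1\}^m$ and $W=|T|=(2m)^m$. There is a graph $G$ with $T\subseteq V$ that has the following properties.
\begin{enumerate}
\item[(a)] For each $\sigma\in\{\pm1\}^m$, the function $t\mapsto\langle\sigma,t\rangle$ on $T$ has an extension $u_\sigma$ to $V$ with $\En_G(u_\sigma)\le2W$.
\item[(b)] For each $j$, every extension $u$ of the function $t\mapsto t_j$ has $\En_G(u)\ge W/2$.
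\end{enumerate}
\end{lemma}
\begin{proof}
Cut the cube $(0,2m)^m$ into cells by all hyperplanes $\langle\sigma,x\rangle=k$, where $\sigma\in\{\pm1\}^m$ and $k\in\mathbb Z$. The vertices of $G$ are these cells and the points of $T$. Two cells that share a facet of area $A$ are joined with capacity $A/\sqrt m$. A cell $P$ and a point $t\in T$ are joined with capacity $\frac1m\operatorname{vol}(P\cap(t+[0,1)^m))$.

For $u:V\to\RR$, let $\bar u(x)$ be its value on the cell containing $x$. Each facet has a unit normal of the form $\sigma/\sqrt m$. Its projection along any coordinate axis thus has area $A/\sqrt m$. Hence, for every $j$,
\begin{equation}\label{eq:lines}
\En_G(u)=\int\left[\operatorname{TV}(\bar u|_\ell)+\frac1m\int_\ell|\bar u(x)-u(\lfloor x\rfloor)|\,dx_j\right]d\ell .
\end{equation}
Here $\operatorname{TV}$ is total variation, $\lfloor x\rfloor\in T$ is the coordinatewise floor, and $\ell$ runs over the segments of the cube parallel to the $j$th axis. These segments have total measure $(2m)^{m-1}=W/(2m)$.

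For (a), take $\bar u_\sigma(x)=\lfloor\langle\sigma,x\rangle\rfloor$, which is constant on cells. Its variation on almost every segment is $2m$. Also $|\bar u_\sigma(x)-\langle\sigma,\lfloor x\rfloor\rangle|\le m$. The bracket in \eqref{eq:lines} is therefore at most $4m$.

For (b), parametrize $\ell$ by $y=x_j$. For almost every $y\in(0,m)$,
\[
m=\lfloor y+m\rfloor-\lfloor y\rfloor\le\big|\bar u(y+m)-\lfloor y+m\rfloor\big|+\operatorname{TV}(\bar u|_\ell)+\big|\bar u(y)-\lfloor y\rfloor\big| .
\]
Averaging over $y\in(0,m)$ shows that the bracket in \eqref{eq:lines} is at least $m$.
\end{proof}

We shall combine this lemma with Khintchine's inequality for uniform signs $\sigma$,
\begin{equation}\label{eq:khin}
\frac{\|y\|_1}{\sqrt m}\le\|y\|\le\sqrt3\,\EE_\sigma|\langle\sigma,y\rangle|,\qquad y\in\RR^m .
\end{equation}
The second inequality follows from H\"older's inequality and $\EE_\sigma\langle\sigma,y\rangle^4\le3\|y\|^4$.

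\subsection{Extension Result}
Metrics are allowed to vanish between distinct points, since such points may be identified.

\begin{theorem}\label{thm:ext}
Let $n\ge16$, let $Y$ be a metric space, and let $X\subseteq Y$ have at most $n$ points. Let $Z$ be a Hilbert space or an $L_1$ space. Every $1$-Lipschitz map $\varphi:X\to Z$ has an extension to $Y$ with Lipschitz constant
\[
O\left(\sqrt{\frac{\log n}{\log\log n}}\right),
\]
where the implied constant is absolute. This order is optimal for each of the two classes of targets.
\end{theorem}
\begin{proof}
List $X$ as $x_1,\dots,x_n$, with repetitions if needed. Put $b_i=\varphi(x_i)$ and $r_i(y)=d_Y(y,x_i)$. By the triangle inequality, $y\mapsto r(y)$ is a $1$-Lipschitz map from $Y$ into $\overline\Rad$. Since $r_i(x_i)=0$, Theorem~\ref{thm:weighted} gives $F(r(x_i))=b_i$. So $F\circ r$ extends $\varphi$.

Choose $q=4\log n/\log\log n$. Then $\Lambda=(\log n)^{1/4}$ and $\Lambda\log(2\Lambda)=O(\sqrt q)$, which proves the upper bound.

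For the lower bound, which for Hilbert space is due to \cite{JL}, let $m$ be the largest integer with $(2m)^m\le n$. Then $m\ge2$ and $m=\Theta(\log n/\log\log n)$. Give the vertex set in Lemma~\ref{lem:graph} the metric
\[
D(x,y)=\EE_\sigma|u_\sigma(x)-u_\sigma(y)| .
\]
Property (a) gives $\sum c_{xy}D(x,y)\le2W$. By \eqref{eq:khin}, the map $\varphi(t)=t/\sqrt3$ on $T$ is $1$-Lipschitz into $\RR^m$, both for the Euclidean norm and for the $L_1$ norm $\|\cdot\|_1/\sqrt m$.

An extension $\Phi$ that is $L$-Lipschitz for either norm is $L$-Lipschitz for the second one. Applying (b) to each coordinate of $\sqrt3\,\Phi$, we get
\[
\frac{mW}{2\sqrt3}\le\sum_{j=1}^m\En_G(\Phi_j)\le L\sqrt m\sum_{\{x,y\}}c_{xy}D(x,y)\le2L\sqrt m\,W .
\]
Thus $L\ge\sqrt{m/48}$.
\end{proof}

The first paragraph of this proof applies to any Lipschitz rule for the weighted problem that keeps $\max_i\|x-b_i\|_Z/r_i$ bounded on $\Rad$. So $\sqrt{\log n/\log\log n}$ is also the optimal order of the speed of such rules.

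\subsection{Sparsification Result}
Let $G$ have a set $T$ of terminals. For $S\subseteq T$, let
\[
\kappa(S)=\min\{\En_G(\ind_U):U\subseteq V,\ U\cap T=S\}
\]
be the value of a minimum cut separating $S$ from the other terminals. Fix a minimizer $U_S$. A \emph{cut sparsifier of quality $Q$} is a graph $H$ with vertex set $T$ such that
\begin{equation}\label{eq:spars}
\kappa(S)\le\En_H(\ind_S)\le Q\,\kappa(S)\qquad\text{for all }S\subseteq T .
\end{equation}

\begin{theorem}\label{thm:cut}
Let $n\ge16$. Every graph with at most $n$ terminals has a cut sparsifier of quality $O(\sqrt{\log n/\log\log n})$. Some graph with at most $n$ terminals requires quality $\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}
\begin{proof}
For $\varphi:T\to\RR$, let $\En^*(\varphi)$ be the least value of $\En_G$ over the extensions of $\varphi$. Then
\begin{equation}\label{eq:coarea}
\En^*(\varphi)=\int_\RR\kappa(\{\varphi>y\})\,dy .
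\end{equation}
Indeed, the identity $\En_G(u)=\int\En_G(\ind_{\{u>y\}})\,dy$ gives ``$\ge$''. The extension $\min\varphi+\int_{\min\varphi}^{\max\varphi}\ind_{U_{\{\varphi>y\}}}\,dy$ and the triangle inequality give ``$\le$''.

\emph{Upper bound.} We use the duality argument of \cite{MM}. Let $Q$ be the extension bound of Theorem~\ref{thm:ext}. Condition \eqref{eq:spars} is a linear system in the nonnegative capacities of $H$. If it is infeasible, Farkas' lemma provides $\lambda_S,\nu_S\ge0$ such that
\begin{gather}
\sum_S\lambda_S|\ind_S(t)-\ind_S(t')|\le\sum_S\nu_S|\ind_S(t)-\ind_S(t')|\quad\text{for all }t,t'\in T,\label{eq:f1}\\
\sum_S\lambda_S\kappa(S)>Q\sum_S\nu_S\kappa(S).\label{eq:f2}
\end{gather}
Give $V$ the metric $D(x,y)=\sum_S\nu_S|\ind_{U_S}(x)-\ind_{U_S}(y)|$. By \eqref{eq:f1}, the map $t\mapsto(\lambda_S\ind_S(t))_S$ is $1$-Lipschitz from $T$ into $\ell_1$. Let $\Phi$ be a $Q$-Lipschitz extension to $V$. Applying \eqref{eq:coarea} to each coordinate,
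\[
\sum_S\lambda_S\kappa(S)\le\sum_S\En_G(\Phi_S)\le Q\sum_{\{x,y\}}c_{xy}D(x,y)=Q\sum_S\nu_S\kappa(S).
\]
This contradicts \eqref{eq:f2}.

\emph{Lower bound.} Take the graph of Lemma~\ref{lem:graph}, with $m$ as in the proof of Theorem~\ref{thm:ext}, and let $H$ have quality $Q$. Integrating \eqref{eq:spars} over level sets and using \eqref{eq:coarea}, we get $\En^*(\varphi)\le\En_H(\varphi)\le Q\,\En^*(\varphi)$ for every $\varphi$. Now use (b), then \eqref{eq:khin} on each edge of $H$, and then (a):
\[
\frac{mW}2\le\sum_{j=1}^m\En_H(t\mapsto t_j)\le\sqrt{3m}\;\EE_\sigma\,\En_H(t\mapsto\langle\sigma,t\rangle)\le2\sqrt{3m}\,QW .
\]
Hence $Q\ge\sqrt{m/48}$.
\end{proof}

The sparsifier comes from a linear program with exponentially many constraints in $n$, and we do not claim a polynomial-time construction. Our upper bounds also do not cover flow sparsifiers or general Banach targets.

\end{document}
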